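# Fundamental Limits of Hard-Margin Binary Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A support vector machine with a Gaussian kernel can separate any sample of distinct points, however much the two classes overlap. We study what this separation costs in a fixed dimension $d$, for inputs with a bounded density and a finite moment of some positive order. If the Bayes error $R^*$ is positive and the classes are almost nowhere equally likely, then the expected error of the hard-margin machine stays bounded away from $R^*$. In particular, the machine is inconsistent for every pair of distinct nondegenerate normal distributions. Its error is nevertheless asymptotically at most $2^dR^*$. In dimension one, its error converges to the limiting error of the nearest neighbor rule. All three results rest on a balance law: every fixed labeling of the input space agrees, asymptotically, with at least a fraction $2^{-d}$ of the support vectors.

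**Key words.** binary classification, hard-margin support vector machines, Gaussian reproducing kernels, Bayes error, inconsistency, tempered overfitting, nearest neighbor rule, polynomial interpolation

## 1 Separating Overlapping Distributions

The hard-margin support vector machine [4] selects the function of least norm that classifies every training point with margin one. With a Gaussian kernel and distinct inputs, the Gram matrix is positive definite, so this function always exists. When the classes overlap, it fits the noise as well. How close can it come to the minimum probability of error?

Reeves [20] proposes that the minimum is attained. Section 13 of that paper regards regularization as a means of giving the Gram matrix full rank, and dispenses with it when the rank is already full. Sections 16–20 argue that the support vectors of the two classes, there called *extreme points*, are in balance, and that the squared norm of the solution, there called the *eigenenergy*, governs the risk. Theorem 23.1 asserts that the resulting classifier has minimum error, with zero or small slack. Its kernels include $\exp(-\gamma|s-x|^2)$ for $0.01\le\gamma\le0.1$.

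Suitably regularized machines are known to be consistent [21], but much less is known without regularization. Belkin, Ma and Mandal [3] observed that overfitted kernel classifiers can be nearly optimal in experiments. They also proved that, for the Gaussian kernel and $N$ noisy observations, their norms are at least of order $\exp(cN^{1/d})$, which makes the usual norm-based error bounds vacuous.

The existing inconsistency theorems for kernel interpolation in fixed dimension concern regression losses. They cover Laplace and Sobolev norms [19, 7, 13, 14] or a particular design [2], and classification losses are listed as future work in [14]. For the Gaussian kernel, non-rigorous spectral calculations predict that the squared error of interpolation diverges [17, 18]. Overfitting with a bounded but nonzero cost is called *tempered* [17]. It has been proved for other classifiers, including the nearest neighbor rule [10], univariate ReLU networks [15] and singular Nadaraya–Watson rules [1].

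We prove that the hard-margin Gaussian machine $f_N$ is tempered. Under the conditions in the abstract, its classification error satisfies

$$
R^*<\liminf_{N\to\infty}\mathbb E R(f_N)\le\limsup_{N\to\infty}\mathbb E R(f_N)\le 2^dR^*,
$$

and for $d=1$ we find the limit exactly. The lower bound holds for each such distribution. The results cover every fixed $\gamma$, and every sequence $0<\gamma_N\le N^{\beta}$ with $\beta<1/d$. We know of no earlier proof of either bound or of the limit.

The proof shows that the machine behaves like a polynomial of some degree $m$, which can be read from its norm. It has about $m^d/d!$ support vectors, and each class must supply at least about $(m/2)^d/d!$ of them. Thus a quantitative form of the balance proposed in [20] is true, and it is this balance that rules out minimum error.

### 1.1 Outline of the Paper

Section 2 relates support vectors to risk. Section 3 compares the Gaussian Hilbert space with spaces of polynomials, and Section 4 constructs polynomials that vanish on prescribed parts of a random sample. Section 5 counts the support vectors. Section 6 proves the balance law and the upper bound, Section 7 proves the lower bound, and Section 8 solves the one-dimensional problem. Sections 9 and 10 collect the findings and their limitations.

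### 1.2 Preliminary Remarks

We take the question from [20] but use none of its assertions. Several of our tools are classical.

The leave-one-out identity is found in [24], and its version in probability is a stable compression argument [5, 8]. The link between Gaussian kernels and polynomials is familiar from the flat limit [12], and the link between separability and dimension from [9]. We select points by maximizing a volume, as in the construction of Fekete points. Testing against a squared polynomial is the standard way to bound the number of nodes of a cubature formula [23]. Lemma 7.1 uses the classical weak-type estimate for logarithmic derivatives (see [16]), and Lemma 7.2 is in the spirit of Donnelly and Fefferman [11]. We prove the versions that we need.

## 2 First Principles of Hard-Margin Classifiers

### 2.1 Notation and Assumptions

Let $(X,Y)$ be a random pair in $\mathbb R^d\times\{\pm1\}$, with both labels having positive probability. Put $\eta(x)=\Pr(Y=1\mid X=x)$. The Bayes label $y^*(x)$ is $1$ if $\eta(x)\ge1/2$, and $-1$ otherwise. Write

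$$
R^*=\mathbb E\min(\eta,1-\eta),\qquad R_{\rm NN}=2\,\mathbb E[\eta(1-\eta)],
$$

$$
R(f)=\Pr(Yf(X)\le0),\qquad R_1(f)=\Pr(Yf(X)<1).
$$

Then $R^*\le R(f)\le R_1(f)$. The sample $(x_i,y_i)_{i\le N}$ consists of independent copies of $(X,Y)$, independent of $(X,Y)$ itself. Let $n=N^{1/d}$, and let $\mathcal H$ be the Hilbert space with reproducing kernel $k_x(s)=\exp(-\gamma|s-x|^2)$.

The following assumption is in force throughout.

**Assumption 2.1.** The vector $X$ has a bounded density $p$, and $\mathbb E|X|^a<\infty$ for some $a\in(0,1]$. The parameter $\gamma=\gamma_N$ is deterministic, and $0<\gamma\le n^\theta$ for some fixed $\theta\in(0,1)$ and all large $N$.

We use the scales

$$
\Lambda=n\log(n/\gamma),\quad Q=[-\log N,\log N]^d,\quad \tau=e^{-n\sqrt{\log N}},\quad \varepsilon=(\log N)^{-a/4}. \tag{2.1}
$$

Since $\Lambda\ge(1-\theta)n\log n$, both $n\log\log N$ and $\log(1/\tau)$ are $o(\Lambda)$.

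Constants $C$ may depend on $d$, $\theta$ and the distribution. "With high probability" means with probability tending to one. An inequality $A_N\le B_N+o_P(1)$ means that the positive part of $A_N-B_N$ tends to zero in probability.

Markov's inequality and union bounds show that, with high probability:

- all sample points lie in $[-N^{2/a},N^{2/a}]^d$;
- at most $\varepsilon N$ sample points lie outside $Q$;
- both labels occur in $Q$;
- any two sample points are at least $N^{-3}$ apart.

We include these properties in every event of high probability below.

### 2.2 The Karush–Kuhn–Tucker Conditions

The hard-margin machine is $f_N=\kappa+b$, where $(\kappa,b)\in\mathcal H\times\mathbb R$ minimizes $\|\kappa\|$ subject to $y_if_N(x_i)\ge1$ for all $i$. If all labels equal $y$, we take $f_N\equiv y$. The optimality conditions are feasibility and

$$
\kappa=\sum_i\psi_iy_ik_{x_i},\qquad \psi_i\ge0,\qquad \sum_i\psi_iy_i=0,\qquad \psi_i\bigl(y_if_N(x_i)-1\bigr)=0. \tag{2.2}
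$$

Strict convexity determines $\kappa$. The functions $k_{x_i}$ are almost surely linearly independent, so $\psi$ is unique. The last condition then determines $b$ when both labels occur.

Let $S=S_N=\{i:\psi_i>0\}$ index the support vectors, and let $l=|S|$. The *energy* $V$ and the *normalized energy* $T$ are

$$
V=\|\kappa\|^2=\sum_i\psi_i,\qquad T=\frac{\log\max(V,1)}{\Lambda}. \tag{2.3}
$$

The second expression for $V$ follows from (2.2).

### 2.3 Support Vectors and Risk

Lemma 2.2 converts counts of support vectors into statements about new observations.

**Lemma 2.2.** *For every measurable $E\subset\mathbb R^d\times\{\pm1\}$,*

$$
\Pr\bigl((X,Y)\in E,\ Yf_N(X)<1\bigr)=\frac{\mathbb E\,\#\{i\in S_{N+1}:(x_i,y_i)\in E\}}{N+1}, \tag{2.4}
$$

*where both machines use the parameter $\gamma_N$. Moreover,*

$$
R_1(f_N)\le l/N+o_P(1). \tag{2.5}
$$

**Proof.** Deleting points outside $S$ preserves (2.2), and hence the solution. Adding a point whose constraint is already satisfied also preserves the solution, and its multiplier is zero. Thus an added point becomes a support vector exactly when it violates the margin of the previous solution. Exchangeability gives (2.4).

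Fix $0\le s<r<1$ and an integer $k$. Let $A$ be the event that $l\le sN$ and $R_1(f_N)>r$. Given $A$, the last $k$ indices avoid $S$ with probability at least $(1-s-k/N)^k$, by exchangeability. If they do, then $f_N=f_{N-k}$. In that case $R_1(f_{N-k})>r$ and $k$ independent points all satisfy the margin of $f_{N-k}$, an event of probability at most $(1-r)^k$. Therefore

$$
\limsup_N\Pr(A)\le\Bigl(\frac{1-r}{1-s}\Bigr)^k.
$$

Letting $k\to\infty$ and using a finite grid of pairs $(s,r)$ gives (2.5). ∎

Using $\gamma_N$ at sample size $N+1$ respects Assumption 2.1, so our later estimates apply to the right side of (2.4).

## 3 Polynomials Inside the Gaussian Hilbert Space

For a polynomial $P$, let $\|P\|_1$ and $\|P\|_2$ denote the $\ell^1$ and $\ell^2$ norms of its monomial coefficients. The first norm is submultiplicative.

### 3.1 The Cost of a Polynomial

For each $z$, the functions $\bigl((2\gamma)^{|\alpha|}/\alpha!\bigr)^{1/2}(x-z)^\alpha k_z(x)$ form an orthonormal basis of $\mathcal H$ [22]. This bounds the norm of a polynomial times a kernel.

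**Lemma 3.1.** *If $\deg P\le m$, then*

$$
\|Pk_z\|\le\|P\|_1\,(1+|z|_\infty)^m\max\bigl(1,m/(2\gamma)\bigr)^{m/2}.
$$

**Proof.** Write $P(x)=\sum c_\alpha(x-z)^\alpha$. Then $\sum|c_\alpha|\le\|P\|_1(1+|z|_\infty)^m$ and $\|Pk_z\|^2=\sum c_\alpha^2\,\alpha!/(2\gamma)^{|\alpha|}$. Now use $\alpha!\le m^{|\alpha|}$. ∎

### 3.2 The Degree of a Discriminant Function

Conversely, the machine is close to a polynomial of degree about $Tn$.

**Lemma 3.2.** *Fix $0\le t<t'$. For large $N$, if $T\le t$, then some polynomial $F$ of degree at most $\lfloor t'n\rfloor$ satisfies*

$$
\sup_Q|f_N-F|\le e^{-(t'-t)\Lambda/4}.
$$

**Proof.** Differentiating the reproducing formula $j$ times in a unit direction $u$ gives

$$
|\partial_u^j\kappa(x)|^2\le V(2\gamma)^j(2j-1)!!\le V(4\gamma)^jj!.
$$

Let $F$ be the Taylor polynomial of $f_N$ at zero of degree $m=\lfloor t'n\rfloor$. For $x\in Q$,

$$
|f_N(x)-F(x)|\le\sqrt V\Bigl(\frac{4e\gamma|x|^2}{m+1}\Bigr)^{(m+1)/2}\le\exp\bigl(\tfrac12(t-t')\Lambda+o(\Lambda)\bigr).
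$$

This is the required bound for large $N$. ∎

## 4 Polynomial Loci Through Random Points

The support vectors depend on the whole sample. We therefore need an interpolation theorem that holds for all subsets of the sample at once.

### 4.1 Small Values of Polynomials

We use the Brudnyi–Ganzburg inequality [6]. If $E$ is a subset of positive volume of a convex body $K\subset\mathbb R^d$, and $\deg P\le m$, then

$$
\sup_K|P|\le(4d|K|/|E|)^m\sup_E|P|.
$$

**Lemma 4.1.** *Let $P\ne0$ have degree at most $m$, where $m\ge1$. For $\rho\ge1$ and $\omega>0$,*

$$
\Pr\bigl(|X|_\infty\le\rho,\ |P(X)|\le\omega\|P\|_1\bigr)\le C\rho^d\omega^{1/m}.
$$

**Proof.** Expand $P$ in products of Chebyshev polynomials. There are at most $2^{dm}$ products, each of $\|\cdot\|_1$ norm at most $3^m$. Each has a coefficient of size at most $2^d\sup_{[-1,1]^d}|P|$. Hence $\|P\|_1\le C^m\sup_{[-1,1]^d}|P|$. Apply the Brudnyi–Ganzburg inequality to the sublevel set in $[-\rho,\rho]^d$, and use the bound on the density. ∎

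### 4.2 Selection by Maximum Volume

Let $D_m=\binom{m+d}{d}$ and $v_m(x)=(x^\alpha)_{|\alpha|\le m}\in\mathbb R^{D_m}$. For a set $I$ of indices, let $W_I$ be the span of the vectors $v_m(x_i)$ with $i\in I$.

**Lemma 4.2.** *Let $A$ be a set of indices, let $I_0\subset A$ have at most one element, and let $\omega>0$. There is a set $I$ with $I_0\subset I\subset A$, indexing linearly independent vectors, such that:*

1. *for each $i\in I\setminus I_0$, some polynomial $L_i$ of degree at most $m$ equals $1$ at $x_i$, vanishes at the other points of $I$, and has $\|L_i\|_2\le1/\omega$;*
2. *$\operatorname{dist}(v_m(x_j),W_I)\le\omega$ for every $j\in A\setminus I$.*

**Proof.** Let $\operatorname{vol}(I)$ be the volume of the parallelepiped spanned by the vectors of $I$, with $\operatorname{vol}(\emptyset)=1$. Maximize $\operatorname{vol}(I)/\omega^{|I|}$ over $I_0\subset I\subset A$. The maximum is positive because $|v_m(x)|\ge1$.

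Comparison with $I\cup\{j\}$ gives the second assertion. Comparison with $I\setminus\{i\}$ shows that the component $w$ of $v_m(x_i)$ orthogonal to $W_{I\setminus\{i\}}$ has length at least $\omega$. Take $w/|w|^2$ as the coefficient vector of $L_i$. ∎

### 4.3 General Position

Lemma 4.3 shows that few sample points lie near a locus determined by other sample points.

**Lemma 4.3.** *Put $B=2d/a+5$. With high probability, the following hold for all indicated $m\ge1$ and $I$.*

*(a) If $m\le dN+1$ and $0<|I|<D_m$, then fewer than $|I|$ indices $j\notin I$ have $\operatorname{dist}(v_m(x_j),W_I)\le N^{-Bm}$.*

*(b) If $m\le(d+2)n$ and $|I|<D_m$, then at most $\varepsilon N$ indices $j\notin I$ have $x_j\in Q$ and $\operatorname{dist}(v_m(x_j),W_I)\le\tau$.*

*(c) Suppose that $m\le(d+2)n$ and that $I$ indexes a basis of $\mathbb R^{D_m}$. Let $F_I$ be the polynomial of degree at most $m$ with $F_I(x_i)=y_i$ for $i\in I$. If $F_I$ takes both signs on $Q$, then at most $\varepsilon N$ indices $j\notin I$ have $x_j\in Q$ and $|F_I(x_j)-y_j|\le\tau$.*

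**Proof.** Fix $m$ and $I$, and condition on the observations indexed by $I$. If $|I|<D_m$, a unit normal to $W_I$ defines a polynomial $P$ with

$$
\|P\|_1\ge1,\qquad |P(x)|\le\operatorname{dist}(v_m(x),W_I).
$$

For (a), it suffices to count points in $[-N^{2/a},N^{2/a}]^d$. By Lemma 4.1, each remaining index is counted independently with probability at most $N^{-4}$. A union bound over $m$, over $I$ of size $r$, and over $r$ counted indices bounds the failure probability by

$$
(dN+1)\sum_{r\ge1}N^{2r}N^{-4r}\longrightarrow0.
$$

In (c), both $F_I-1$ and $F_I+1$ have supremum norm at least one on $Q$. Hence $\|F_I\pm1\|_1\ge(\log N)^{-m}$. In both (b) and (c), Lemma 4.1 therefore bounds the probability of counting an index by

$$
q=C(\log N)^{d+1}\exp\bigl(-\sqrt{\log N}/(d+2)\bigr).
$$

The failure probability of either statement is at most $(d+2)n\,4^Nq^{\varepsilon N}$. This tends to zero because $\varepsilon\log(1/q)\to\infty$. ∎

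### 4.4 Uniform Interpolation

Theorem 4.4 provides a rough construction that is inexpensive for small sets, and a second construction with a precise degree.

**Theorem 4.4.** *With high probability the following holds. For every index $*$ and every set $A$ of $s$ other indices, there are polynomials $P_1$ and $P_2$ that equal $1$ at $x_*$, vanish at the points of $A$, and satisfy*

$$
\deg P_1\le Cs^{1/d},\qquad \log\|P_1\|_1\le Cs^{1/d}\log N, \tag{4.1}
$$

$$
\deg P_2\le(d!\,s)^{1/d}+o(n),\qquad \log\|P_2\|_1\le o(\Lambda). \tag{4.2}
$$

*The error terms are deterministic and do not depend on $*$ or $A$.*

**Proof.** For $s=0$, take the constant $1$. Otherwise let $m=\lceil(d!(s+1))^{1/d}\rceil$, so that $D_m>s+1$ and $m\le dn+1$. Apply Lemma 4.2 to $A\cup\{*\}$, with $I_0=\{*\}$ and a threshold $\omega\le1$. The polynomial

$$
P=1-\sum_{i\in I\setminus\{*\}}L_i
$$

equals $1$ at $x_*$ and vanishes at the other points of $I$. It satisfies $\|P\|_1\le2N2^{dm}/\omega$. The points of $A'=A\setminus I$ remain to be treated.

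For $P_1$, take $\omega=N^{-Bm}$. Lemma 4.3(a) gives $|A'|\le|I|-1=s-|A'|$, so $|A'|\le s/2$. Repeat the construction on $A'$ until no points remain, and multiply the polynomials. A step applied to $s'\ge1$ points contributes at most $Cs'^{1/d}$ to the degree, and at most $Cs'^{1/d}\log N$ to the logarithm of the norm. Summing a geometric series gives (4.1).

For $P_2$, take $\omega=\tau$ in the first step. This step has $\log\|P\|_1\le o(\Lambda)$. Lemma 4.3(b) and the bound on the number of points outside $Q$ give $|A'|\le2\varepsilon N$. Multiply $P$ by the polynomial that (4.1) supplies for $A'$. ∎

## 5 Energy and the Number of Support Vectors

### 5.1 Test Polynomials

A polynomial that respects the labels of the support vectors bounds the energy, provided that it is normalized at a point with a large multiplier.

**Lemma 5.1.** *There is a deterministic sequence $\delta_N\to0$ such that, with high probability, either $T\le\delta_N$ or some index $*\in S$ with $x_*\in Q$ has the following property. If $\deg U\le3dn$ and*

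$$
y_*U(x_*)=1,\qquad y_iU(x_i)\ge0\quad(i\in S), \tag{5.1}
$$

*then*

$$
T\le\frac{\deg U}{n}+\frac{2\log\|U\|_1}{\Lambda}+\delta_N. \tag{5.2}
$$

**Proof.** We may assume $V>1$. Let $*$ maximize $\psi_i$ among the points in $Q$, and let $j$ maximize it among all points. Then $\psi_j\ge V/N$. We claim that either $T=o(1)$ or

$$
\psi_*\ge Ve^{-o(\Lambda)}. \tag{5.3}
$$

This is clear if $x_j\in Q$. Otherwise, use (4.1) to find $P$ that equals $1$ at $x_j$ and vanishes at the other sample points outside $Q$. Put $h=Pk_{x_j}$. The degree of $P$ is $o(n)$ and $|x_j|_\infty\le N^{2/a}$, so Lemma 3.1 gives $\|h\|\le e^{o(\Lambda)}$. Now

$$
\langle\kappa,h\rangle=\psi_jy_j+\sum_{x_i\in Q}\psi_iy_ih(x_i),
$$

and $|h(x_i)|\le\|h\|$. Hence $V/N\le\|h\|(\sqrt V+N\psi_*)$. If $\sqrt V\ge N\psi_*$, then $T=o(1)$. In the opposite case (5.3) follows.

Suppose that (5.3) holds and that $U$ satisfies (5.1). Then

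$$
\psi_*\le\sum_i\psi_iy_iU(x_i)k_{x_*}(x_i)=\langle\kappa,Uk_{x_*}\rangle\le\sqrt V\,\|Uk_{x_*}\|.
$$

Since $x_*\in Q$, Lemma 3.1 gives

$$
\log V\le(\deg U)\log(n/\gamma)+2\log\|U\|_1+o(\Lambda).
$$

All error terms are deterministic and uniform in $U$. Divide by $\Lambda$. ∎

We use Lemma 5.1 only to bound $T$ from above, so its first alternative never needs separate treatment.

### 5.2 The Law of Energy

Theorem 5.2 identifies the number of support vectors, up to $o_P(N)$, with the dimension of the polynomials of degree at most $Tn$.

**Theorem 5.2.** *The normalized energy satisfies*

$$
\frac lN=\frac{T^d}{d!}+o_P(1). \tag{5.4}
$$

*In particular, $T\le d+1$ with high probability.*

**Proof.** Take $*$ from Lemma 5.1, and take $P_2$ from Theorem 4.4 with $A=S\setminus\{*\}$. The polynomial $U=y_*P_2$ satisfies (5.1). Therefore, with high probability,

$$
T\le(d!\,l/N)^{1/d}+o(1)\le d+1.
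$$

This proves one inequality in (5.4).

For the other, fix $0\le t<t'\le d+2$ and suppose that $T\le t$. Let $m=\lfloor t'n\rfloor$, and take $F$ from Lemma 3.2. Apply Lemma 4.2 to $A=\{i\in S:x_i\in Q\}$, with $I_0=\emptyset$ and $\omega=\tau$. We claim that

$$
|A|\le D_m+\varepsilon N. \tag{5.5}
$$

If $|I|<D_m$, this follows from Lemma 4.3(b). Otherwise $I$ indexes a basis, and

$$
F-F_I=\sum_{i\in I}\bigl(F(x_i)-y_i\bigr)L_i.
$$

Support vectors satisfy $f_N(x_i)=y_i$, so each coefficient in this sum has size at most $e^{-(t'-t)\Lambda/4}$. On $Q$ we also have

$$
|L_i|\le\tau^{-1}\sqrt{D_m}\,(\log N)^m=e^{o(\Lambda)}.
$$

Thus $|f_N-F_I|\le\tau$ on $Q$ for large $N$. Both labels occur in $Q$, so $F_I$ takes both signs there. Moreover, $|F_I(x_j)-y_j|\le\tau$ for every $j\in A$. Lemma 4.3(c) now gives (5.5).

Consequently, with high probability, $T\le t$ implies

$$
\frac lN\le\frac{D_m}N+2\varepsilon=\frac{t'^d}{d!}+o(1).
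$$

Since $T\le d+1$, a finite grid of pairs $(t,t')$ completes the proof. ∎

## 6 Balancing of Support Vectors

### 6.1 The Law of Balance

For a measurable function $\sigma:\mathbb R^d\to\{\pm1\}$, let

$$
S_\sigma=\{i\in S:y_i=\sigma(x_i)\},\qquad l_\sigma=|S_\sigma|.
$$

A test polynomial only needs to vanish on about $l_\sigma$ points, because the labels of the remaining support vectors follow the fixed pattern $-\sigma$. Squaring the vanishing factor preserves that pattern and doubles the degree.

**Theorem 6.1.** *For every fixed measurable $\sigma$,*

$$
l/N\le2^d\,l_\sigma/N+o_P(1). \tag{6.1}
$$

*Consequently,*

$$
\Pr(Yf_N(X)<1)\le2^d\Pr\bigl(Y=\sigma(X),\ Yf_N(X)<1\bigr)+o(1). \tag{6.2}
$$

**Proof.** By the theorems of Lusin and Weierstrass, some sequence of polynomials converges to $2\sigma$ in probability under the law of $X$. Passing through this sequence slowly, we obtain deterministic polynomials $g_N$ such that, for large $N$,

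$$
\deg g_N\le\log N,\qquad\|g_N\|_1\le N,\qquad\Pr\bigl(\sigma(X)g_N(X)<1\bigr)\to0.
$$

The set $E=\{i:\sigma(x_i)g_N(x_i)<1\}$ therefore has $o_P(N)$ elements.

Take $*$ from Lemma 5.1, and take $P_2$ from Theorem 4.4 with $A=(S_\sigma\cup E)\setminus\{*\}$. Define

$$
U(x)=P_2(x)^2\bigl(y_*-N^6|x-x_*|^2g_N(x)\bigr).
$$

Then $y_*U(x_*)=1$, and $U$ vanishes at the points of $A$. Every other $i\in S$ has $y_ig_N(x_i)\le-1$ and $N^6|x_i-x_*|^2\ge1$. Hence $y_iU(x_i)\ge0$, and (5.1) holds.

By (4.2),

$$
\deg U\le2(d!\,l_\sigma)^{1/d}+o_P(n),\qquad\log\|U\|_1\le o(\Lambda).
$$

In particular, $\deg U\le3dn$ with high probability. Lemma 5.1 gives $T\le2(d!\,l_\sigma/N)^{1/d}+o_P(1)$, and Theorem 5.2 turns this into (6.1).

The ratios in (6.1) are bounded. Taking expectations at sample size $N+1$ and using (2.4) gives (6.2). ∎

### 6.2 An Upper Bound on Risk

Choosing the opposite of the Bayes rule for $\sigma$ bounds both the risk and the energy.

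**Corollary 6.2.** *We have*

$$
R(f_N)\le l/N+o_P(1)\le2^dR^*+o_P(1), \tag{6.3}
$$

$$
(d!\,R^*)^{1/d}-o_P(1)\le T\le2(d!\,R^*)^{1/d}+o_P(1). \tag{6.4}
$$

**Proof.** For $\sigma=-y^*$, the law of large numbers gives $l_\sigma/N\le R^*+o_P(1)$. Combine (2.5) and (6.1) to obtain (6.3). Since $R(f_N)\ge R^*$, Theorem 5.2 then gives (6.4). ∎

## 7 Inconsistency of Hard-Margin Classifiers

The constraints force the machine to disagree with the Bayes rule at every training point with $y_i\ne y^*(x_i)$. This alone does not imply excess error, because the surrounding regions of disagreement might have negligible volume.

To exclude this, we show that a consistent machine would satisfy $|f_N|\le1$ on a substantial part of the region where the classes overlap. Near most of these points, the machine cannot change sign abruptly.

### 7.1 Local Growth on a Line

Lemma 7.1 controls a polynomial near most points by its value at the point itself.

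**Lemma 7.1.** *Let $P$ be a real polynomial in one variable of degree at most $m$, and let $r,t>0$. Then*

$$
\bigl|\{x:|P'(x)|>tm|P(x)|\}\bigr|\le2\pi/t, \tag{7.1}
$$

$$
\Bigl|\Bigl\{x:\max_{|u|\le r}|P(x+u)|>e^{tmr}|P(x)|\Bigr\}\Bigr|\le14\pi/t. \tag{7.2}
$$

**Proof.** We may assume that $P$ has degree exactly $m\ge1$. Reflect its zeros into the closed lower half-plane, and call them $z_1,\dots,z_m$. Put

$$
\Phi(z)=\sum_k\log|z-z_k|,\qquad g(z)=\mathrm i\sum_k\frac1{z-z_k}.
$$

On the real line, $\Phi$ differs from $\log|P|$ by a constant. In the upper half-plane, $\operatorname{Re}g>0$ and $|\partial_x\Phi|\le|g|$.

For $\lambda>0$, the function $w=g/(g+\lambda)$ is analytic in the upper half-plane and has positive real part there. Its real part is at least $1/2$ wherever $|g|\ge\lambda$. At infinity, $w(z)=\mathrm im/(\lambda z)+O(|z|^{-2})$. Cauchy's theorem therefore gives $\int_{\mathbb R}\operatorname{Re}w(x+\mathrm iy)\,dx=\pi m/\lambda$ for each $y>0$. Hence

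$$
\bigl|\{x:|g(x+\mathrm iy)|>\lambda\}\bigr|\le2\pi m/\lambda. \tag{7.3}
$$

Letting $y\downarrow0$ and using Fatou's lemma proves (7.1).

For $|u|\le r$, set $g_0=g(x+\mathrm ir)$ and $g_1=g(x+u+\mathrm ir)$. The Schwarz–Pick inequality gives $|g_1-g_0|\le\frac12|g_1+\overline{g_0}|$, so $|g_1|\le3|g_0|$. Since $\Phi(x+u)\le\Phi(x+u+\mathrm ir)$, we obtain

$$
\Phi(x+u)-\Phi(x)\le\bigl[\Phi(x+\mathrm ir)-\Phi(x)\bigr]+3r|g(x+\mathrm ir)|.
$$

The bracket is nonnegative. Its integral over the line is $\pi mr$, because

$$
\frac12\int_{\mathbb R}\log\frac{x^2+(c+r)^2}{x^2+c^2}\,dx=\pi r\qquad(c\ge0).
$$

Thus the bracket exceeds $tmr/2$ on a set of length at most $2\pi/t$. By (7.3), the second term exceeds $tmr/2$ on a set of length at most $12\pi/t$. This proves (7.2). ∎

### 7.2 Local Growth in a Cube

The estimate extends to several variables one coordinate at a time.

**Lemma 7.2.** *Let $F$ be a real polynomial on $\mathbb R^d$ of degree at most $m$, and let $r,t,\rho>0$. For all $x\in[-\rho,\rho]^d$ outside a set of volume at most $16\pi d^2(2\rho)^{d-1}/t$,*

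$$
\max_j\ \max_{|u|_\infty\le r}|\partial_jF(x+u)|\le tm\,e^{dtmr}|F(x)|. \tag{7.4}
$$

**Proof.** For a real polynomial $P$ of degree at most $m$, let $M_k(x)$ be the maximum of $|P(x+u)|$ over $u\in[-r,r]^k\times\{0\}^{d-k}$. Fix $k\ge1$. Let $P_q(x)$ be the average of $P(x+u)^{2q}$ over $u\in[-r,r]^{k-1}\times\{0\}^{d-k+1}$. This is a polynomial of degree at most $2qm$, and $P_q^{1/(2q)}\to M_{k-1}$ pointwise.

If $M_k(x)>e^{tmr}M_{k-1}(x)$, then for all large $q$,

$$
\max_{|u|\le r}P_q(x+ue_k)>e^{2qtmr}P_q(x).
$$

By (7.2) and Fatou's lemma, such points occupy length at most $14\pi/t$ on each line parallel to $e_k$. Fubini's theorem gives $M_d\le e^{dtmr}|P|$ outside a subset of the cube of volume at most $14\pi d(2\rho)^{d-1}/t$.

Apply this to each $P=\partial_jF$. Then apply (7.1) to $F$ on lines parallel to $e_j$, and add the exceptional volumes. ∎

### 7.3 A Lower Bound on Risk

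We can now rule out minimum error for each noisy distribution whose classes are almost nowhere equally likely.

**Theorem 7.3.** *If $R^*>0$ and $\Pr(\eta(X)=1/2)=0$, then*

$$
\liminf_{N\to\infty}\mathbb E R(f_N)>R^*.
$$

**Proof.** Suppose that $\mathbb ER(f_N)\to R^*$ along a subsequence, and restrict attention to it. We have

$$
R(f)-R^*\ge\mathbb E\bigl[|2\eta-1|\,\mathbf 1\{y^*f<0\}\bigr],
$$

and $|2\eta-1|>0$ almost surely. Therefore

$$
\Pr\bigl(y^*(X)f_N(X)<0\bigr)\to0. \tag{7.5}
$$

Let $\Omega=\{0<\eta<1\}$. Define $\sigma=y^*$ on $\Omega$ and $\sigma=-y^*$ elsewhere. Outside $\Omega$, the event $Y=\sigma(X)$ has probability zero. The left side of (6.2) is at least $R^*$. Thus, with $\delta=2^{-d-2}R^*$, (6.2) and (7.5) give

$$
\Pr\bigl(X\in\Omega,\ |f_N(X)|\le1\bigr)\ge4\delta-o(1). \tag{7.6}
$$

We discard three events, each of probability at most $\delta+o(1)$.

First, choose a fixed $\rho$ with $\Pr(|X|_\infty>\rho)\le\delta$, and discard the event $|X|_\infty>\rho$.

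Second, for an integer $K$, consider the probability that the cube $x+[-K/n,K/n]^d$ contains no training point labeled $-y^*(x)$. By the Lebesgue differentiation theorem, for almost every $x$ this probability tends to

$$
\exp\bigl(-(2K)^dp(x)\min(\eta(x),1-\eta(x))\bigr).
$$

By dominated convergence, we can fix $K$ so that the event that $X\in\Omega$ and its cube contains no such point has probability at most $\delta+o(1)$. Discard this event.

Third, Theorem 5.2 and Lemma 3.2 supply, with high probability, a polynomial $F$ of degree at most $m=\lfloor(d+2)n\rfloor$ with $|f_N-F|\le1/8$ on $Q$. This polynomial depends only on the sample. Apply Lemma 7.2 with $r=(K+1)/n$. Choose a fixed $t$ so large that the exceptional set has volume at most $\delta/\|p\|_\infty$. Discard the event that $F$ is unavailable or that $X$ lies in this set.

The remaining part of the event in (7.6) has probability at least $\delta-o(1)$. On it, $|F(X)|\le2$. Hence (7.4) gives

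$$
|\partial_jF|\le Mn\quad\text{on }X+[-r,r]^d
$$

for all $j$, where $M\ge1$ does not depend on $N$. For large $N$, this cube lies in $Q$.

On the same event, some training point $x_i$ has $|x_i-X|_\infty\le K/n$ and $y^*(X)f_N(x_i)\le-1$. Put $c=1/(2dM)$. Whenever $|x-x_i|_\infty\le c/n$,

$$
y^*(X)f_N(x)\le-1+\tfrac18+\tfrac12+\tfrac18<0.
$$

Let $Z$ be uniform on $[-K-1,K+1]^d$ and independent of everything else. Put $X'=X+Z/n$. We have shown that

$$
\Pr\bigl(y^*(X)f_N(X')<0\bigr)\ge(\delta-o(1))\Bigl(\frac c{K+1}\Bigr)^d. \tag{7.7}
$$

Translation is continuous in $L^1$. Applied to the two functions $p\,\mathbf 1\{y^*=\pm1\}$, this shows that the law of $(X',y^*(X))$ converges in total variation to the law of $(X,y^*(X))$. Both pairs are independent of the sample. The probabilities in (7.5) and (7.7) therefore differ by $o(1)$, a contradiction. ∎

Two distinct nondegenerate normal distributions, with any positive priors, satisfy all the hypotheses. Their mixture has a bounded density and finite moments, and $0<\eta<1$ everywhere. The set $\{\eta=1/2\}$ is the zero set of a nonzero polynomial.

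## 8 The One-Dimensional Problem

In this section $d=1$, so $n=N$. The factor in the law of balance is then two, which forces exact balance.

### 8.1 Changes of Label

On the line, a test polynomial needs one zero for each change of label.

**Lemma 8.1.** *If $d=1$, then $l/N\le R_{\rm NN}+o_P(1)$.*

**Proof.** Order the sample from left to right, and let $c_N$ count consecutive pairs with different labels. This is essentially the runs statistic of Wald and Wolfowitz [25]. Writing $\eta_j=\eta(x_j)$, its mean given the inputs is

$$
\sum_{j<N}\bigl[\eta_j(1-\eta_j)+\eta_{j+1}(1-\eta_{j+1})+(\eta_j-\eta_{j+1})^2\bigr].
$$

Its conditional variance is $O(N)$. For any smooth, compactly supported $\widetilde\eta$,

$$
\sum_{j<N}(\eta_j-\eta_{j+1})^2\le2\sum_j|\eta-\widetilde\eta|(x_j)+\int|\widetilde\eta'|.
$$

Such functions are dense in $L^1$ of the law of $X$. The law of large numbers therefore gives $c_N/N\to R_{\rm NN}$ in probability.

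Next, $\mathbb E\min(1,|x-X|)^{-1/2}\le1+4\|p\|_\infty$ for every $x$. Independence, Markov's inequality and a union bound show that, for a suitable $C$ and with high probability,

$$
\prod_{i\ne j}\min(1,|x_j-x_i|)\ge e^{-CN}\quad\text{for all }j. \tag{8.1}
$$

Take $*$ from Lemma 5.1. Let $z_1,\dots,z_k$ be the midpoints of the consecutive pairs in $Q$ with different labels, so that $k\le c_N$. Choose the sign of $G(x)=\pm\prod_j(x-z_j)$ so that $G$ has the sign of the label at every sample point in $Q$.

The distance from $x_*$ to $z_j$ is at least half its distance to the farther member of the corresponding pair. These farther members are distinct. Hence (8.1) gives $|G(x_*)|\ge2^{-N}e^{-CN}$. Also, $\|G\|_1\le(1+\log N)^N$.

Use (4.1) to find $P_1$ that equals $1$ at $x_*$ and vanishes at the sample points outside $Q$. Then $U=GP_1^2/|G(x_*)|$ satisfies (5.1), with

$$
\deg U\le c_N+o(N),\qquad\log\|U\|_1\le o(\Lambda).
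$$

Lemma 5.1 gives $T\le R_{\rm NN}+o_P(1)$. By Theorem 5.2, $l/N=T+o_P(1)$. ∎

### 8.2 The Exact Limiting Risk

Exact balance shows that the bound of Lemma 8.1 is attained by the classification error itself.

**Theorem 8.2.** *If $d=1$, then $R(f_N)$, $l/N$ and $T$ all converge in probability to*

$$
R_{\rm NN}=2\,\mathbb E[\eta(1-\eta)].
$$

**Proof.** Define

$$
q_N^+(x)=\Pr(f_N(x)<1),\quad q_N^-(x)=\Pr(f_N(x)>-1),\quad u_N(x)=\Pr(|f_N(x)|<1).
$$

Every subsequence has a further subsequence along which these functions converge weakly in $L^2$ of the law of $X$. Their limits satisfy

$$
q^++q^-=1+u,\qquad0\le u\le\min(q^+,q^-).
$$

Put $s^+=\eta q^+$ and $s^-=(1-\eta)q^-$. Along the subsequence, $\mathbb ER_1(f_N)\to\mathbb E(s^++s^-)$.

Apply (6.2) with $\sigma=1$ where $s^+\le s^-$, and $\sigma=-1$ elsewhere. In the limit,

$$
\mathbb E(s^++s^-)\le2\,\mathbb E\min(s^+,s^-).
$$

Thus $s^+=s^-$ almost surely. Their common value is

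$$
s=(1-\eta)s^++\eta s^-=\eta(1-\eta)(1+u).
$$

On the other hand, Lemma 8.1 and (2.5) give $2\,\mathbb Es\le R_{\rm NN}$. Hence $u=0$ wherever $0<\eta<1$. Where $\eta\in\{0,1\}$ we have $s=0$, so one of $q^+,q^-$ vanishes, and again $u=0$.

Since the original subsequence was arbitrary,

$$
\mathbb ER_1(f_N)\to R_{\rm NN},\qquad\Pr(|f_N(X)|<1)\to0.
$$

It follows that $\mathbb ER(f_N)\to R_{\rm NN}$. We already know that

$$
R(f_N)\le l/N+o_P(1)\le R_{\rm NN}+o_P(1).
$$

For bounded random variables, this one-sided bound and convergence of the means imply that $R(f_N)\to R_{\rm NN}$ in probability. The last display then gives the limit of $l/N$, and Theorem 5.2 gives the limit of $T$. ∎

For example, let $X$ be uniform on $[0,1]$ and let $\eta(x)=x$. The Bayes error is $1/4$, while the error of the machine tends to $1/3$ for every fixed $\gamma$.

If instead $\min(\eta,1-\eta)$ is a constant $\nu>0$, the limiting error is $2(1-\nu)R^*$. Letting $\nu\to0$ shows that the factor $2^d$ in Corollary 6.2 is sharp for $d=1$.

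## 9 Major Findings

Under Assumption 2.1, the hard-margin Gaussian machine has the following properties.

1. **It does not attain minimum error.** Its expected error stays bounded away from $R^*$ whenever $R^*>0$ and $\eta(X)\ne1/2$ almost surely (Theorem 7.3). The zero-slack claim of [20] therefore fails for the Gaussian kernel on every pair of distinct nondegenerate normal classes, although the Gram matrix has full rank.

2. **Its overfitting is tempered.** Its error and its fraction of support vectors are both at most $2^dR^*+o_P(1)$ (Corollary 6.2).

3. **On the line, its limiting error is exactly that of the nearest neighbor rule** (Theorem 8.2).

4. **Its energy determines its fraction of support vectors** (Theorem 5.2). For fixed $\gamma$ and $R^*>0$, (6.4) shows that $\log\|\kappa\|$ has order $N^{1/d}\log N$, and determines the constant to within a factor of two. The lower bound in [3] has order $N^{1/d}$.

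## 10 New Insights

Balance and minimum error are competing requirements. Wherever one class is more likely than the other, the Bayes rule makes all of its errors on the less likely class. On the line, the hard-margin machine asymptotically makes equally many errors on the two classes in every fixed region. That local equality is what produces the nearest neighbor error.

Some restriction on $\gamma_N$ is needed for the upper bound. For a fixed sample, the Gram matrix tends to the identity as $\gamma\to\infty$. The offset then tends to the mean label, and $\kappa$ tends to zero away from the sample. With unequal priors and sufficiently rapid growth of $\gamma_N$, the machine therefore behaves like the rule that always predicts the more common class, even when $R^*=0$.

Our results concern zero slack, and make no negative claim about the fixed positive regularization also considered in [20]. Two questions remain open for $d\ge2$. The first is the exact limiting error, since Theorem 7.3 gives a positive gap that depends on the distribution. The second is whether $2^d$ can be replaced by a smaller factor.

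## References

[1] D. Barzilai, G. Kornowski and O. Shamir. Beyond benign overfitting in Nadaraya–Watson interpolators. arXiv preprint, 2025.

[2] D. Beaglehole, M. Belkin and P. Pandit. On the inconsistency of kernel ridgeless regression in fixed dimensions. *SIAM J. Math. Data Sci.*, 5, 2023.

[3] M. Belkin, S. Ma and S. Mandal. To understand deep learning we need to understand kernel learning. *ICML*, 2018.

[4] B. Boser, I. Guyon and V. Vapnik. A training algorithm for optimal margin classifiers. *COLT*, 1992.

[5] O. Bousquet, S. Hanneke, S. Moran and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020.

[6] Yu. Brudnyi and M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.*, 7, 1973.

[7] S. Buchholz. Kernel interpolation in Sobolev spaces is not consistent in low dimensions. *COLT*, 2022.

[8] M. Campi and S. Garatti. Compression, generalization and learning. *J. Mach. Learn. Res.*, 24, 2023.

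[9] T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.*, 14, 1965.

[10] T. Cover and P. Hart. Nearest neighbor pattern classification. *IEEE Trans. Inform. Theory*, 13, 1967.

[11] H. Donnelly and C. Fefferman. Nodal sets of eigenfunctions on Riemannian manifolds. *Invent. Math.*, 93, 1988.

[12] T. Driscoll and B. Fornberg. Interpolation in the limit of increasingly flat radial basis functions. *Comput. Math. Appl.*, 43, 2002.

[13] M. Haas, D. Holzmüller, U. von Luxburg and I. Steinwart. Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*, 2023.

[14] K. Karhadkar, A. Sietsema, D. Needell and G. Montúfar. Harmful overfitting in Sobolev spaces. arXiv:2602.00825, 2026.

[15] G. Kornowski, G. Yehudai and O. Shamir. From tempered to benign overfitting in ReLU neural networks. *NeurIPS*, 2023.

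[16] L. Loomis. A note on the Hilbert transform. *Bull. Amer. Math. Soc.*, 52, 1946.

[17] N. Mallinar, J. Simon, A. Abedsoltan, P. Pandit, M. Belkin and P. Nakkiran. Benign, tempered, or catastrophic: Toward a refined taxonomy of overfitting. *NeurIPS*, 2022.

[18] M. Medvedev, G. Vardi and N. Srebro. Overfitting behaviour of Gaussian kernel ridgeless regression: Varying bandwidth or dimensionality. arXiv:2409.03891, 2024.

[19] A. Rakhlin and X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*, 2019.

[20] D. M. Reeves. Fundamental laws of binary classification. arXiv:2205.07589, 2022.

[21] I. Steinwart. Consistency of support vector machines and other regularized kernel classifiers. *IEEE Trans. Inform. Theory*, 51, 2005.

[22] I. Steinwart, D. Hush and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inform. Theory*, 52, 2006.

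[23] A. H. Stroud. *Approximate Calculation of Multiple Integrals*. Prentice-Hall, 1971.

[24] V. Vapnik. *Statistical Learning Theory*. Wiley, 1998.

[25] A. Wald and J. Wolfowitz. On a test whether two samples are from the same population. *Ann. Math. Statist.*, 11, 1940.
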